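\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage[ruled]{algorithm2e}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\OPT}{\mathrm{OPT}}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}

\title{How good can a priority rule be on capacitated parallel machines?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-preemptive weighted completion time minimization on $M$ capacitated machines when no job demands more than a fraction $\alpha<1$ of a machine. A priority rule lists the jobs in a fixed order that depends on each job's own length, demand and weight, and then gives each job in turn its earliest feasible start. Cohen, Cohen and Zaks proved that Weighted Smallest Volume First (WSVF) has approximation ratio at most $1+\frac1{1-\alpha}$. We ask whether volume over weight is the right priority.

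We first show that, for every $M$ and even with unit weights, the ratio of WSVF is exactly $\bigl(1+\sqrt{1+(1-2\alpha)^2}\bigr)/(2-2\alpha)$ for $\alpha\le\frac12$ and exactly $\frac1{1-\alpha}$ for $\alpha\ge\frac12$. We then prove that no priority rule does better if its order is independent of the units of time and weight. Without this condition WSVF is far from optimal for large demands: as $\alpha\to1$, the best ratio of a priority rule is $(1+o(1))/\sqrt{2(1-\alpha)}$, and a rounded version of WSVF attains it. We also find the exact ratio of Hybrid-WSVF, which handles arbitrary demands on $M\ge2$ machines. It is $3+O(1/M)$, whereas the known guarantee tends to $4$.
\end{abstract}

\section{Introduction}

A server in a data center runs several jobs at once, provided that their demands fit within its capacity. A simple way to schedule such servers is to score each job, sort by score, and reserve for each job in turn the earliest slot in which it fits. The designer then has one decision to make, namely the score. We study this decision when the objective is the weighted sum of completion times.

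For machines that run one job at a time, the standard score is length over weight. This is the Weighted Shortest Processing Time (WSPT) rule. It is optimal on one machine \cite{Smith}, and Kawaguchi and Kyan \cite{KK} showed that its worst-case ratio on parallel machines is exactly $(1+\sqrt2)/2$.

For capacitated machines, the natural replacement for length is volume, the product of length and demand. Let $\alpha<1$ bound the fraction of a machine that any job demands. Im, Naghshnejad and Singhal \cite{INS} proved that Smallest Volume First (SVF) is a $\frac3{1-\alpha}$-approximation for unit weights. Cohen, Cohen and Zaks \cite{CCZ} introduced Weighted Smallest Volume First (WSVF), which sorts by volume over weight, and proved the bound $1+\frac1{1-\alpha}$ for arbitrary weights. Both bounds diverge as $\alpha\to1$. To handle large demands, both papers reserve some of the machines for large jobs.

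These results leave open how much of the loss comes from the analysis, how much from the particular score, and how much from using a score at all. We separate the three.

\subsection{Contributions and Techniques}

A \emph{priority rule} is a fixed order on the possible triples (length, demand, weight), followed by earliest feasible placement. It is \emph{unit-free} if changing the unit of time or of weight does not change the order. Define
\begin{equation}\label{eq:rho}
\rho(\alpha)=\begin{cases}
\dfrac{1+\sqrt{1+(1-2\alpha)^2}}{2(1-\alpha)} & \text{if } 0<\alpha\le\frac12,\\[2ex]
\dfrac1{1-\alpha} & \text{if } \frac12\le\alpha<1.
\end{cases}
\end{equation}
We prove the following results. The first three hold for each fixed number of machines $M\ge1$, with demands at most $\alpha$.
\begin{enumerate}
\item The approximation ratio of WSVF is exactly $\rho(\alpha)$. So is that of SVF on unit weights (Theorem~\ref{thm:wsvf}).
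\item Every unit-free priority rule has ratio at least $\rho(\alpha)$. Thus WSVF is optimal among these rules for every $\alpha$ (Theorem~\ref{thm:unitfree}).
\item For $\frac12<\alpha<1$, every priority rule has ratio at least $1/\sqrt{2(1-\alpha)}$. A rounded version of WSVF exceeds this bound by at most $9(1-\alpha)^{-1/4}$ (Theorem~\ref{thm:general}).
\item For arbitrary demands and $M\ge2$, we determine the exact ratio of the Hybrid-WSVF algorithm of \cite{CCZ}. It is at most $\min\{4,\,3+\frac3{M-1}\}$, and it equals $3$ when $3$ divides $M$ (Theorem~\ref{thm:hybrid}). The guarantee in \cite{CCZ} tends to $4$ as $M$ grows.
\end{enumerate}
The lower bounds hold for every deterministic way of breaking ties between machines that does not look at later jobs. Table~\ref{tab} gives some values of $\rho$. Its limit at $\alpha=0$ is the Kawaguchi--Kyan constant.

\begin{table}[h]
\centering
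\begin{tabular}{lcccccc}
\toprule
$\alpha$ & $\to0$ & $1/10$ & $1/4$ & $1/3$ & $1/2$ & $3/4$\\
\midrule
Upper bound of \cite{CCZ} & $2$ & $2.111$ & $2.333$ & $2.5$ & $3$ & $5$\\
Exact ratio $\rho(\alpha)$ & $1.207$ & $1.267$ & $1.412$ & $1.541$ & $2$ & $4$\\
\bottomrule
\end{tabular}
\caption{The approximation ratio of WSVF.}\label{tab}
\end{table}

The upper bound for WSVF reduces to one inequality per job. The matching lower bound uses very short, wide jobs, which we call walls. They have almost no volume, but later jobs cannot be scheduled across them. With walls, an instance can keep almost an $\alpha$ fraction of every machine idle for as long as it likes. We show that every unit-free rule with a finite ratio sorts by volume over weight times a function of the demand, and that any such rule can be led into the same schedule.

The rounded rule groups jobs into geometric classes of volume over weight, and places the wide jobs of each class first. A machine then has at most one stretch of low load per class, and these stretches can be charged to the optimum through a sum of squares. A pigeonhole argument over the demands of walls shows that no order can avoid the remaining loss.

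\subsection{Prior Work}

The closest works are \cite{INS,CCZ}. We use their observation that each machine is more than $1-\alpha$ full while a job waits (Lemma~\ref{lem:frontier}). Im et al.\ also showed that SVF can perform very poorly when demands are unrestricted. To our knowledge, neither the exact ratio of these rules nor the best ratio of a priority rule has been determined for bounded demands.

A single capacitated machine corresponds to scheduling rigid parallel jobs. Turek et al.\ \cite{Turek} obtained a $2$-approximation by sorting by volume, for unit-weight jobs that use at most half of the processors. This is our upper bound in the case $M=1$, $\alpha=\frac12$ with unit weights. Constant ratios for arbitrary demands on one machine appear in \cite{SMART,Sch04}. The algorithm of \cite{SMART} also groups jobs into geometric classes, though by length and in order to build shelves.

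The Kawaguchi--Kyan bound has been reproved by Schwiegelshohn \cite{Sch11} and refined by J\"ager and Skutella \cite{JS}. Recently, von Aspern, Schulz and Vairo \cite{ASV} derived it from a linear programming relaxation, using a water level and one inequality per machine. Our Lemma~\ref{lem:busy} has the same flavor, but it covers schedules that are guaranteed to use only part of the capacity. The reduction to weights equal to volumes is standard in this line of work. The long jobs at the end of our bad instance come from the example of \cite{KK}.

Lower bounds against all fixed orders on job types go back to the priority model of Borodin, Nielsen and Rackoff \cite{BNR}. Unlike that model, ours also fixes the placement step. Fan and Liang \cite{FL} showed that priority queue algorithms can have unbounded competitive ratios in an online multi-resource setting. In our setting all jobs are available at time zero.

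\section{Formal Problem Definition}

There are $M$ machines of capacity $1$ and $N$ jobs. Job $j$ has length $p_j>0$, demand $d_j\in(0,1]$ and weight $w_j>0$. Its \emph{type} is $(p_j,d_j,w_j)$, its \emph{volume} is $v_j=p_jd_j$, and its \emph{index} is $\kappa_j=v_j/w_j$. A schedule gives it a machine and a start time $s_j\ge0$, and the job runs during $[s_j,c_j)$, where $c_j=s_j+p_j$. The \emph{load} of a machine at time $t$ is the total demand running on it, and may not exceed $1$. A machine with load $1$ is \emph{full}. The cost of a schedule is $\sum_jw_jc_j$, and $\OPT$ is the minimum cost. Except in Section~\ref{sec:hybrid}, all demands are at most $\alpha<1$, and we write
\[
\beta=1-\alpha .
\]

Given a list of jobs, \emph{earliest fit} takes them one at a time. It gives each job the earliest start at which some machine has room for it throughout its length. This may be earlier than the starts of jobs already placed. Ties between machines are broken by any fixed deterministic method that depends only on the current job and the schedule so far.

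A \emph{priority rule} is a linear order $\prec$ on the set of all types. It may depend on $M$ and $\alpha$, but not on the instance. The associated algorithm sorts the jobs by $\prec$ and applies earliest fit. Its \emph{ratio} is the supremum of its cost divided by $\OPT$, over all instances with the given $M$ and $\alpha$. The rule is \emph{unit-free} if every scaling $(p,d,w)\mapsto(\lambda p,d,\mu w)$ with $\lambda,\mu>0$ preserves $\prec$. For example, sorting by any score of the form $p^aw^b\chi(d)$, with ties broken lexicographically, is unit-free.

\section{WSVF Algorithm and Analysis}

WSVF sorts the jobs by non-decreasing index and applies earliest fit. With unit weights it is SVF.

\begin{theorem}\label{thm:wsvf}
For every $M\ge1$ and $0<\alpha<1$, the ratio of WSVF is exactly $\rho(\alpha)$. This remains true if all weights are $1$, and however ties between equal indices are broken.
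\end{theorem}

Both halves of the proof use the following constants. Put
\[
a=\max\{0,2\beta-1\},\qquad S=\sqrt{1+a^2},\qquad \rho=\rho(\alpha)=\frac{1+S}{2\beta},\qquad L=\frac{2\beta}{1+S-a}.
\]
They satisfy
\begin{equation}\label{eq:const}
L\ge\beta,\qquad \rho L\ge1,\qquad \rho L^2=\beta(2\rho L-1),\qquad 2\rho(\rho-1)L^2\ge1,
\end{equation}
and the last relation is an equality if $\beta\ge\frac12$. For $\beta\le\frac12$ this is immediate, since $L=\beta$ and $\rho=1/\beta$. For $\beta\ge\frac12$ we have $2\beta=1+a$, and we use the identities $(S-a)(S+a)=1$ and $(1+S-a)^2=2(1+S)(S-a)$. They give $\rho L^2/\beta=S+a=2\rho L-1$ and $2\rho(\rho-1)L^2=1$. The first two relations follow from $S-a\le1$ and $a\ge0$.

\subsection{The Upper Bound}

In a partial schedule, the \emph{frontier} of a machine is the first time at which its load is at most $\beta$. The next lemma is the invariant of \cite{INS,CCZ}, in the form that we need.

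\begin{lemma}\label{lem:frontier}
At every stage of earliest fit, for any list, no job on a machine starts after that machine's frontier, and the next job starts no later than the smallest frontier. In particular, at each time $t<s_j$, the jobs listed before $j$ put a load greater than $\beta$ on every machine.
\end{lemma}

\begin{proof}
Suppose that no job on a machine starts after its frontier $f$. Then its load is non-increasing from $f$ on, and hence at most $\beta$. So the next job fits there at time $f$, and it starts by time $f$ wherever it is placed. Frontiers never move left, so the claim follows by induction.
\end{proof}

We now bound the cost of any schedule with this property. The lemma refers only to total demand, which will be useful in Section~\ref{sec:hybrid}.

\begin{lemma}\label{lem:busy}
Let $0<\beta<1$, and let $\kappa_1\le\dots\le\kappa_N$. Let $(s_j)$ be start times such that, for every $j$ and every $0\le t<s_j$, the jobs among $1,\dots,j-1$ that run at time $t$ have total demand at least $\beta M$. Let $(s_j^*)$ be start times under which the total demand never exceeds $M$. Then
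\[
\sum_jw_jc_j\le\rho(1-\beta)\sum_jw_jc_j^* .
\]
\end{lemma}

\begin{proof}
Write $\rho$ for the value of the function \eqref{eq:rho} at $1-\beta$. With $1/\kappa_{N+1}=0$ we have $w_j=v_j\sum_{k\ge j}(1/\kappa_k-1/\kappa_{k+1})$. The differences are non-negative, and every prefix of the list satisfies the hypotheses. It therefore suffices to prove that $\sum_jv_jc_j\le\rho\sum_jv_jc_j^*$.

This is clear if all $s_j$ are zero. Otherwise, scale time so that $\max_js_j=1$, and define
\[
y_j=\int_{[s_j,c_j)\cap[0,1)}(\rho L-t)\,dt,\qquad z_j=\int_{[s_j^*,c_j^*)\cap[0,L)}(L-t)\,dt .
\]
Both integrands are non-negative. The first schedule has total demand at least $\beta M$ on $[0,1)$, and the second has total demand at most $M$. By \eqref{eq:const},
\begin{equation}\label{eq:prices}
\sum_jd_jy_j\ \ge\ \beta M\bigl(\rho L-\tfrac12\bigr)\ =\ \rho\cdot\frac{ML^2}2\ \ge\ \rho\sum_jd_jz_j .
\end{equation}
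We claim that every job satisfies
\begin{equation}\label{eq:job}
p_jc_j+y_j\le\rho\,(p_jc_j^*+z_j).
\end{equation}
Multiplying by $d_j$, summing, and using \eqref{eq:prices} then proves the lemma. We drop the subscript $j$.

If $c\le1$, the left side of \eqref{eq:job} equals $\rho Lp+p^2/2$. If $c>1$, put $e=1-s\in[0,p]$. The left side is then $p(1-e+p)+e(\rho L-1)+e^2/2$, which is convex in $e$. In both cases,
\[
pc+y\le\max\{\rho Lp+p^2/2,\ p+p^2\}.
\]
For the right side, $z\ge\int_{s^*}^{c^*}(L-t)\,dt$ gives $pc^*+z\ge Lp+p^2/2$. This handles the first term of the maximum.

For the second term, suppose first that $p\ge L$. Then $z=\frac12\max\{0,L-s^*\}^2\ge L^2/2-Ls^*$, and so $pc^*+z\ge p^2+L^2/2$. The arithmetic--geometric mean inequality and \eqref{eq:const} give
\[
(\rho-1)p^2+\rho L^2/2\ \ge\ p\sqrt{2\rho(\rho-1)L^2}\ \ge\ p ,
\]
that is, $p+p^2\le\rho(p^2+L^2/2)$. If $p<L$, it is enough to show that $1+p\le\rho(L+p/2)$. This inequality is affine in $p$. It holds at $p=0$ by \eqref{eq:const}, and at $p=L$ by the case just proved.
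\end{proof}

\subsection{The Lower Bound}\label{sec:list}

We first build a list on which earliest fit behaves badly, and choose the weights afterwards. Set
\[
x=1-\beta/L,\qquad P=\rho L^2 .
\]
If $\alpha\ge\frac12$, then $x=0$. If $\alpha<\frac12$, then $0<x<1$ and $P=\frac1{2(\rho-1)}\ge\frac12$.

Fix an integer $K\ge1/\alpha$. The parameters of the list are an integer $n\ge3$ and numbers $0<\tau\le\frac1{2n}$ and $0<\sigma<\frac{\tau}{KM}$. Let $\varepsilon_q=\alpha2^{-q-1}$. A \emph{block} of demand $d$ and length $p$ is a run of consecutive jobs, called its pieces, that have length $p$ and whose demands sum to $d$. A \emph{wall} is a single job whose length may be any number in $[\tau,2\tau)$. The list is as follows.
\begin{enumerate}[label=(\alph*)]
\item First come $KM$ \emph{pegs} of demand $1/K$ and lengths $\sigma,2\sigma,\dots,KM\sigma$. Earliest fit starts them all at time $0$, with $K$ on each machine. Let $i(r)$ be the machine of the $r$th peg.
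\item For $r=1,\dots,KM$, there is a block of demand $1/K$ and length $1+i(r)\sigma-r\sigma$.
\item Rounds $q=1,\dots,n$ follow. In round $q$, choose a wall length $\tau_q$. For each $i=1,\dots,M$ in turn, list a \emph{base} block of demand $\beta$ and length $1$, a \emph{lid} block of demand $\varepsilon_q$ and length $1-\tau_q$, and a \emph{left wall} of demand $\alpha-\varepsilon_q$. Then list $M$ \emph{right walls} of demand $\alpha$ and length $\tau_q$.
\item If $x>0$, the list ends with a \emph{long} block of length $nP$ and demand in $[xM-1/n,\,xM]$.
\end{enumerate}
The pieces of the base blocks and the long block are the \emph{main} jobs. All other jobs are \emph{auxiliary}. Blocks may be cut into pieces in any way, provided that all demands are at most $\alpha$ and those of main jobs are at most $1/n$. Asymptotic notation in this subsection refers to $n\to\infty$ with $M$ and $\alpha$ fixed. The total volume of the auxiliary jobs is $O(1)$.

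\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=1,font=\small]
\draw[fill=gray!15] (0,0) rectangle (9,1.3);
\node at (4.5,0.65) {base: demand $\beta$};
\draw[fill=gray!40] (0,1.3) rectangle (8.6,1.7);
\node at (4.3,1.5) {lid: demand $\varepsilon_q$};
\draw[fill=black!70] (0,1.7) rectangle (0.4,2.7);
\draw[fill=black!70] (8.6,1.3) rectangle (9,2.7);
\draw[dashed] (0,2.7)--(9,2.7);
\node at (4.5,2.2) {hole};
\node[left] at (0,2.2) {left wall};
\node[right] at (9,2.0) {right wall};
\node[below] at (0,0) {$q+i\sigma$};
\node[below] at (9,0) {$q+1+i\sigma$};
\end{tikzpicture}
\caption{Round $q$ on machine $i$. The hole is too short for later pieces and too narrow for later walls.}\label{fig}
\end{figure}

\begin{claim}\label{clm:place}
Earliest fit starts the $i$th base block of round $q$ on machine $i$ at time $q+i\sigma$. Every job outside the long block ends by time $n+2$, and no piece of the long block starts before time $n+1$.
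\end{claim}

\begin{proof}
When the $r$th block of (b) is reached, all machines are full before time $r\sigma$. At that time the only free capacity is the $1/K$ released by peg $r$, and the block takes it. So after (b), machine $i$ is full on $[0,1+i\sigma)$ and empty afterwards.

We show by induction that the following holds when round $q$ begins, where $t_i=q+i\sigma$. Machine $i$ is empty from $t_i$ on and full just before $t_i$. Before $t_i$ it is full except on \emph{holes}, which are separated by full intervals. Each hole has length at most $1-2\tau$ and load greater than $\beta+\varepsilon_q$.

The pieces of round $q$ are longer than $1-2\tau$, and its walls have demand at least $\alpha-\varepsilon_q$. So no job of the round can start on any machine $i$ before $t_i$. Suppose that the first $i-1$ triples (base, lid, left wall) have started on machines $1,\dots,i-1$ at times $t_1,\dots,t_{i-1}$. Each such machine $i'$ is full on $[t_{i'},t_{i'}+\tau)$, and this interval contains $t_i$ because $M\sigma<\tau$. Thus machine $i$ at time $t_i$ is the unique earliest position for each job of the $i$th triple. The triple has total demand exactly $1$.

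A right wall needs load at most $\beta$. On machine $i$ this first occurs at time $t_i+1-\tau_q$, when the lid ends. A right wall placed there fills the machine until $t_i+1$, which is later than $t_M+1-\tau_q$. So each machine receives one right wall, as in Figure~\ref{fig}. The new holes have length at most $1-2\tau$ and load $\beta+\varepsilon_q>\beta+\varepsilon_{q+1}$, which completes the induction.

Finally, the pieces of the long block have length $nP\ge1$, so they fit in no hole.
\end{proof}

\begin{lemma}\label{lem:bad}
For each $n$, take such a list and assign weights to it. Suppose that $w_j/v_j\to1$ uniformly over the main jobs, and that the auxiliary jobs have total weight $O(1)$. Then earliest fit on this list has cost at least $(\rho-o(1))\OPT$.
\end{lemma}

\begin{proof}
By Claim~\ref{clm:place}, the main jobs alone cost at least
\begin{equation}\label{eq:alg}
(1-o(1))\,Mn^2\bigl(\beta/2+xP(1+P)\bigr).
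\end{equation}

For comparison, start all long pieces at time $0$, with demand at most $x+1/n$ on each machine. Pack the base pieces greedily into the slots $[0,1),[1,2),\dots$, using capacity $1-x-1/n$ on each machine. Every slot but the last receives total demand at least $M(1-x-2/n)$. The base pieces have total volume $V=\beta Mn$, so for them
\[
\sum v_jc_j\le\frac{V^2}{2M(1-x-2/n)}+V .
\]
All main jobs end by time $O(n)$. Afterwards, run the auxiliary jobs as earliest fit ran them, shifted in time. This adds $O(n)$ to the cost. Since $1-x=\beta/L$, we obtain
\[
\OPT\le(1+o(1))\,Mn^2\bigl(xP^2+\beta L/2\bigr).
\]
Either $x=0$ or $(\rho-1)P=\frac12$. Also $xP=\rho L^2-\rho\beta L$. Hence, by \eqref{eq:const},
\[
\frac\beta2+xP(1+P)-\rho\Bigl(xP^2+\frac{\beta L}2\Bigr)=\frac{\beta+xP-\rho\beta L}2=\frac{\beta+\rho L^2-2\rho\beta L}2=0 .\qedhere
\]
\end{proof}

\begin{proofof}{Theorem~\ref{thm:wsvf}}
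The upper bound follows from Lemmas~\ref{lem:frontier} and~\ref{lem:busy}. For the lower bound, we cut the blocks so that the list is sorted by volume and almost all jobs have nearly the same volume.

Fix $n$. Divide the list after the pegs into groups, where a group is a block, a left wall, or the $M$ right walls of one round. The number $G$ of groups does not depend on $\tau$ or $\sigma$. Let $u>0$ be small, and put
\[
\tau=u/\alpha,\qquad\sigma=u^2,\qquad u_\nu=u\Bigl(1+\frac{\nu}{nG}\Bigr)\quad(\nu=0,\dots,G).
\]
Give each wall in group $\nu$ the length that makes its volume $u_\nu$. This length lies in $[\tau,2\tau)$, because walls have demand in $[\frac34\alpha,\alpha]$ and $u\le u_\nu\le\frac43u$. If group $\nu$ is a block of volume $V$, cut it into $\lceil V/u_\nu\rceil$ identical pieces, taking demand $xM$ for the long block. The volumes and lengths of the blocks stay bounded away from zero as $u\to0$. So for small $u$ the pieces have volume in $(u_{\nu-1},u_\nu]$, their demands are as small as required, and the pegs have volume less than $u$.

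Volumes now increase strictly along the list, except between identical jobs. With equal weights, WSVF therefore uses this list. For the cost comparison we may take the common weight to be $u$. Then $w_j/v_j\in[(1+1/n)^{-1},1]$ for every job other than the $KM$ pegs, and Lemma~\ref{lem:bad} applies.
\end{proofof}

\section{The Hybrid Algorithm for Arbitrary Demands}\label{sec:hybrid}

Let $M\ge2$ and allow all demands in $(0,1]$. Hybrid-WSVF \cite{CCZ} schedules the jobs of demand at most $\frac12$ by WSVF on $M_1=\lceil2(M-2)/3\rceil+1$ machines. It schedules the other jobs by WSPT on the remaining $M_2=M-M_1$ machines.

\begin{theorem}\label{thm:hybrid}
For every $M\ge2$, the ratio of Hybrid-WSVF is exactly $\max\{2M/M_1,\,M/M_2\}$. For $M=3k$, $3k+1$ and $3k+2$, this is $3$, $3+\frac1k$ and $3+\frac1{2k+1}$, respectively.
\end{theorem}

\begin{proof}
Fix an optimal schedule. By Lemma~\ref{lem:frontier}, the jobs of demand at most $\frac12$ satisfy Lemma~\ref{lem:busy} with $\beta=M_1/(2M)\le\frac12$. They therefore cost at most $2M/M_1$ times what they cost in the optimal schedule.

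No two of the other jobs can run together on a machine, so we may treat their demands as $1$. WSPT then sorts by index, and all $M_2$ machines are busy with earlier jobs while a job waits. Lemma~\ref{lem:busy} applies with $\beta=M_2/M\le\frac12$ and gives the factor $M/M_2$. Adding the two bounds proves the upper bound.

Many identical jobs of demand $1$ give a ratio tending to $M/M_2$. For the other term, take the instance from the proof of Theorem~\ref{thm:wsvf} with $\alpha=\frac12$ and $M_1$ machines. By \eqref{eq:alg}, the algorithm pays at least $(1-o(1))M_1n^2/4$. The comparison schedule of Lemma~\ref{lem:bad}, spread over all $M$ machines, costs at most $(1+o(1))(M_1n/2)^2/(2M)$. The quotient tends to $2M/M_1$.

In the three cases of the statement, $(M_1,M_2)$ equals $(2k,k)$, $(2k+1,k)$ and $(2k+1,k+1)$.
\end{proof}

The two lower bounds apply to any split of the machines, so no other split has ratio below $3$.

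\section{WSVF Is Optimal among Unit-Free Rules}

\begin{theorem}\label{thm:unitfree}
For every $M\ge1$ and $0<\alpha<1$, every unit-free priority rule has ratio at least $\rho(\alpha)$.
\end{theorem}

We prove this by describing the rules that have a finite ratio. The first step does not assume that the rule is unit-free. We write $\kappa(J)$ for the index of a type $J$.

\begin{lemma}\label{lem:coarse}
Suppose that a priority rule has ratio at most $R<\infty$, and let $C=(32R^2)^2$. If $\kappa(J)>C\kappa(J')$, then $J'\prec J$.
\end{lemma}

\begin{proof}
Let $d$ and $d'$ be the demands of $J$ and $J'$. Say that $J$ \emph{blocks} $J'$ if $d'>1-d\lfloor1/d\rfloor$. We first show that $J'\prec J$ whenever $J$ blocks $J'$ and $\kappa(J)>32R^2\kappa(J')$.

Suppose instead that $J\prec J'$. Take enough copies of $J$ to occupy all machines until some time $X$, in layers of $\lfloor1/d\rfloor$ copies per machine. Take copies of $J'$ that would do the same until time $X'$. We can choose the numbers of layers so that $z=X'/X\in[\frac1{4R},\frac1{2R}]$. The total weights of the two sets satisfy $Y\le MX/\kappa(J)$ and $Y'\ge MX'/(2\kappa(J'))$, since $d'\lfloor1/d'\rfloor\ge\frac12$.

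The rule starts no copy of $J'$ before time $X$, so it pays at least $XY'$. Running the copies of $J'$ first costs at most $X'Y'+2XY$. The second cost divided by the first is at most
\[
z+\frac{2Y}{Y'}\le z+\frac{4\kappa(J')}{z\,\kappa(J)}<\frac1R,
\]
a contradiction.

In general, take a type $J''$ with demand $1/(\lfloor1/d\rfloor+1)<d$ and index $\sqrt{\kappa(J)\kappa(J')}$. Then $J$ blocks $J''$, and $J''$ blocks every type. Hence $J'\prec J''\prec J$.
\end{proof}

\begin{lemma}\label{lem:structure}
Suppose in addition that the rule is unit-free. Then there is a function $\psi:(0,\alpha]\to[1/C,C]$ such that $J\prec J'$ whenever $\psi(d)\kappa(J)<\psi(d')\kappa(J')$, where $d$ and $d'$ are the demands of $J$ and $J'$.
\end{lemma}

\begin{proof}
First, among types of equal demand, the smaller index comes first. Otherwise $J\prec\varphi J$ for some type $J$ and some scaling $\varphi$ that decreases indices. Then $J\prec\varphi J\prec\varphi^2J\prec\cdots$, while $\kappa(\varphi^kJ)\to0$. This contradicts Lemma~\ref{lem:coarse}.

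For any type $J$, let $\Psi(J)$ be the infimum of $\kappa(E)$ over the types $E$ of demand $\alpha$ with $J\prec E$. By Lemma~\ref{lem:coarse}, $\kappa(J)/C\le\Psi(J)\le C\kappa(J)$. By the first paragraph, a type $E$ of demand $\alpha$ comes after $J$ if $\kappa(E)>\Psi(J)$, and before $J$ if $\kappa(E)<\Psi(J)$. So if $\Psi(J)<\Psi(J')$, some such $E$ satisfies $J\prec E\prec J'$.

A scaling preserves the order and multiplies all indices by $\lambda/\mu$. It therefore multiplies $\Psi$ by $\lambda/\mu$ as well. Any two types of equal demand differ by a scaling, so $\Psi(J)/\kappa(J)$ depends only on the demand. We take this quotient as $\psi$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:unitfree}}
We may assume that the ratio is finite. Take the list of Section~\ref{sec:list}, with all main jobs of the same demand $\delta\le\min\{\alpha,1/n\}$, where $\beta/\delta$ is an integer. The long block has $\lfloor xM/\delta\rfloor$ pieces. Leave each auxiliary block as a single job. Give the $j$th of the $N$ jobs the weight
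\[
w_j=\frac{\psi(d_j)}{\psi(\delta)}\cdot\frac{v_j}{1+j/(nN)} .
\]
Then $\psi(d_j)\kappa_j$ increases strictly with $j$, so by Lemma~\ref{lem:structure} the rule uses this list. Main jobs have $w_j/v_j\in[(1+1/n)^{-1},1]$, and auxiliary jobs have $w_j\le C^2v_j$. Lemma~\ref{lem:bad} completes the proof.
\end{proofof}

\section{General Priority Rules}

The bad list alternates between narrow jobs and walls while the index barely changes. Rounding the index prevents this, at the price of fixing a unit. Call a job \emph{wide} if its demand exceeds $\frac12$, and \emph{narrow} otherwise.

\begin{algorithm}[H]
\caption{Rounded-WSVF}
Set $b=\lceil2\beta^{-1/4}\rceil$, and give job $j$ the class $k(j)=\lfloor\log_b\kappa_j\rfloor$\;
Sort by increasing class, with the wide jobs of each class before its narrow jobs\;
Break the remaining ties in any fixed way, and apply earliest fit\;
\end{algorithm}

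\begin{theorem}\label{thm:general}
Let $M\ge1$, $\frac12<\alpha<1$ and $\beta=1-\alpha$.
\begin{enumerate}[label=(\roman*)]
\item Rounded-WSVF has ratio at most $1/\sqrt{2\beta}+9\beta^{-1/4}$.
\item Every priority rule has ratio at least $1/\sqrt{2\beta}$.
\end{enumerate}
\end{theorem}

In particular, when demands are unrestricted, no priority rule has a finite ratio for any number of machines.

\subsection{Analysis of Rounded-WSVF}

We first show that each class leaves at most one stretch of low load on each machine.

\begin{lemma}\label{lem:drain}
For every machine $i$ there are pairwise disjoint, possibly empty intervals $I_{ik}$, $k\in\mathbb Z$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $I_{ik}$ is nonempty, the jobs of class at most $k$ that run on machine $i$ throughout $I_{ik}$ have total demand greater than $\beta$.
\item With $\Delta_k=\frac1M\sum_i|I_{ik}|$, every job $j$ satisfies
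\[
s_j\le\frac2M\sum_{h\text{ listed before }j}v_h+\sum_{k<k(j)}\Delta_k .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix machine $i$. Let $f_k$ be its frontier once all jobs of class at most $k$ have been placed. While class $k$ is being placed, let $g$ be the first time $t\ge f_{k-1}$ at which the current load is at most $\frac12$. Initially $g=f_{k-1}$, and $g$ never decreases.

We claim that no job on the machine starts after $g$, and that the next job of class $k$ fits on it at time $g$. The first assertion holds initially by Lemma~\ref{lem:frontier}. As long as it holds, the load is non-increasing from $g$ on, so a narrow job fits at $g$. If the next job is wide, then all jobs of class $k$ placed so far are wide, and none of them runs on this machine at time $g$. The load at $g$ then comes from earlier classes and is at most $\beta$, so the wide job fits too. In either case the job starts by time $g$, wherever it is placed. This preserves the first assertion.

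Let $g_k$ be the final value of $g$. Since $\beta\le\frac12$, we have $f_{k-1}\le g_k\le f_k$. Put $I_{ik}=[g_k,f_k)$. If this interval is nonempty, the jobs running just before $f_k$ have total demand greater than $\beta$, and they all started by time $g_k$. This proves (a).

When job $j$ is about to be placed, we have $s_j\le g$. Each time in $[0,g)$ either lies in some $I_{ik}$ with $k<k(j)$ or has load greater than $\frac12$. The times of the second kind have total length at most twice the volume already on machine $i$. Averaging over the machines proves (b).
\end{proof}

Fix an optimal schedule with completion times $c_j^*$. We need the following form of the usual volume bound.

\begin{claim}\label{clm:volume}
If $0\le u_j\le w_j$ for all $j$, then $\sum_{h,j}u_hu_j\min\{\kappa_h,\kappa_j\}\le2M\sum_ju_jc_j^*$. The sum on the left is over all ordered pairs.
\end{claim}

\begin{proof}
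We have $Mc_j^*\ge\sum_{h:\,c_h^*\le c_j^*}v_h\ge\sum_{h:\,c_h^*\le c_j^*}u_h\kappa_h$. Multiply by $u_j$ and sum over $j$. Every unordered pair, and every diagonal term, occurs at least once.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:general}(i)}
Let $W_k$ be the total weight of the jobs of class greater than $k$. If $h$ is listed before $j$, then $\kappa_h\le b\min\{\kappa_h,\kappa_j\}$. So Lemma~\ref{lem:drain}(b), Claim~\ref{clm:volume} with $u=w$, and $\sum_jw_jp_j\le\OPT$ give
\begin{equation}\label{eq:split}
\sum_jw_jc_j\le(1+2b)\OPT+\sum_k\Delta_kW_k .
\end{equation}
To bound the last sum, we split each weight into two parts. The first part pays for the intervals $I_{ik}$. Let $\theta_k=b^{k+1}$, so that $\kappa_j<\theta_k$ exactly when $k(j)\le k$.

For each nonempty $I_{ik}$, give each job $h$ described in Lemma~\ref{lem:drain}(a) a share $d_{hk}\in[0,d_h]$, so that these shares sum to $\beta$. All other shares are zero. For a job $h$ on machine $i$, define
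\[
w_h'=\sum_k\frac{d_{hk}|I_{ik}|}{\theta_k},\qquad w_h''=w_h-w_h' .
\]
The intervals that contribute to $w_h'$ are disjoint, lie in $[s_h,c_h)$, and have $\theta_k>\kappa_h$. Hence $w_h'\le d_hp_h/\kappa_h=w_h$. Write $W_k=W_k'+W_k''$ accordingly. Let $X=\sum_jw_j'c_j^*$ and $Y=\sum_jw_j''c_j^*$, so that $X+Y=\OPT$.

Whenever $d_{hk}>0$, we have $c_h^*\ge p_h\ge|I_{ik}|$. By convexity,
\begin{equation}\label{eq:X}
X\ \ge\ \beta\sum_{i,k}\frac{|I_{ik}|^2}{\theta_k}\ \ge\ \beta M\sum_k\frac{\Delta_k^2}{\theta_k}.
\end{equation}
Summing a geometric series and applying Claim~\ref{clm:volume} with $u=w''$ gives
\[
\sum_k\theta_k(W_k'')^2=\sum_{h,j}w_h''w_j''\sum_{k:\,\theta_k\le\min\{\kappa_h,\kappa_j\}}\theta_k\ \le\ \frac b{b-1}\cdot2MY .
\]
By the Cauchy--Schwarz inequality and $\sqrt{XY}\le\OPT/2$,
\begin{equation}\label{eq:W2}
\sum_k\Delta_kW_k''\le\sqrt{\frac X{\beta M}\cdot\frac{2bMY}{b-1}}\le\sqrt{\frac b{b-1}}\cdot\frac{\OPT}{\sqrt{2\beta}} .
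\end{equation}

A job of class greater than $k$ has shares only in intervals $I_{il}$ with $l>k$. Hence $W_k'\le\beta M\sum_{l>k}\Delta_l/\theta_l$. Put $\xi_k=\Delta_k/\sqrt{\theta_k}$. Using $\sum_k\xi_k\xi_{k+r}\le\sum_k\xi_k^2$ and \eqref{eq:X}, we obtain
\begin{equation}\label{eq:W1}
\sum_k\Delta_kW_k'\le\beta M\sum_{r\ge1}b^{-r/2}\sum_k\xi_k\xi_{k+r}\le\frac{\OPT}{\sqrt b-1}.
\end{equation}
By \eqref{eq:split}, \eqref{eq:W2} and \eqref{eq:W1}, the ratio is at most
\[
\sqrt{\frac b{b-1}}\cdot\frac1{\sqrt{2\beta}}+2b+1+\frac1{\sqrt b-1}.
\]
Here $b\ge3$, so $\sqrt{b/(b-1)}\le1+1/b$ and $1/(\sqrt b-1)<1.4$. Since $2\beta^{-1/4}\le b\le2\beta^{-1/4}+1$, the ratio is at most $1/\sqrt{2\beta}+4.4\beta^{-1/4}+4.4$. This implies the stated bound.
\end{proofof}

\subsection{A Lower Bound for Every Rule}

The plan is to find a long type $A$, a much shorter type $B$ of almost the same index, and many walls that the rule lists between them. The walls cut the free capacity next to $A$ into holes that are too short for $B$.

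\begin{proofof}{Theorem~\ref{thm:general}(ii)}
Assume that the ratio is finite, and take $C$ from Lemma~\ref{lem:coarse}. Fix an integer $m\ge3$, and let $0<\eta<\alpha-\frac12$. Asymptotic notation refers to $\eta\to0$ with $m$, $M$, $\alpha$ and $C$ fixed.

\emph{Choosing the types.} Let $T_r$ be the type with demand $\beta$, length $(2/m)^r/\eta$ and index $(1+1/m)^r/(2C)$. Choose $\ell$, independent of $\eta$, such that $\kappa(T_\ell)>C$. For $d\in(\alpha-\eta,\alpha)$, let $H(d)=(1,d,d)$ be a wall of index $1$. By Lemma~\ref{lem:coarse}, $T_0\prec H(d)\prec T_\ell$. So for each $d$ there is an $r<\ell$ with $T_r\prec H(d)\prec T_{r+1}$.

Infinitely many demands $d$ share the same $r$. Choose $m-1$ of them, say $e_1<\dots<e_{m-1}$, and put $e_0=\alpha-\eta$ and $e_m=\alpha$. Let $A=T_r$ and $B=T_{r+1}$. Write $p=\Theta(1/\eta)$ and $\kappa=\Theta(1)$ for the length and index of $A$. Then $B$ has length $2p/m$ and index $(1+1/m)\kappa$. Take $\eta$ small enough that $p/m>1$, and set
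\[
t_q=M+1+qp/m\qquad(q=0,\dots,m).
\]

\emph{The instance.} It begins with the following prefix.
\begin{enumerate}
\item There are $M$ jobs of demand $\alpha$ and lengths $1,\dots,M$. Since $\alpha>\frac12$, they start at time $0$ on distinct machines. Number the machines so that machine $i$ has the job of length $i$.
\item There are $M$ jobs of demand $\beta$ and length $M+1$. They start at time $0$, one on each machine.
\item For each $i=1,\dots,M$ in turn, there are $m$ \emph{steps} and one further job. Step $q$ has demand $e_q-e_{q-1}$ and length $t_q-i$. The further job has demand $e_0$ and length $M+2-i$. These jobs have total demand $\alpha$. They all start on machine $i$ at time $i$, because no machine has room earlier and no other machine has room then.
\end{enumerate}
The prefix has $N_0=M(m+3)$ jobs. Give them the indices $(2C)^{-N_0-1},\dots,(2C)^{-2}$, in order. By Lemma~\ref{lem:coarse}, the rule lists them in this order and before $A$. Their total volume is $O(\eta p+1)=O(1)$, so their total weight is $O(1)$.

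Next come $M$ copies of $A$, and $M$ copies of each wall $H(e_q)$ for $1\le q<m$. Finally, let $y$ be the least multiple of $2/m$ that is at least $\sqrt{2\beta}$. Add $M\lfloor1/\beta\rfloor ym/2$ copies of $B$, which is enough to occupy all machines in layers for time $yp$. With $\gamma=\beta\lfloor1/\beta\rfloor$, their total weight is $M\gamma yp/((1+1/m)\kappa)$.

\emph{The schedule of the rule.} After the prefix, every machine is full before $t_0$ and has room exactly $\beta$ at $t_0$. So each machine starts one copy of $A$ at time $t_0$. Its load is then greater than $1-e_1$ before $t_1$, and equal to $1-e_q$ on $[t_q,t_{q+1})$ for $1\le q<m$. Whatever the order among the walls, each machine therefore receives one copy of $H(e_q)$ at time $t_q$.

Every machine is now full on $[0,t_0]$ and at the times $t_1,\dots,t_{m-1}$. Since $B$ has length $2p/m$, no copy of $B$ starts before $t_{m-1}$. At most $M\lfloor1/\beta\rfloor$ copies run at once, so their average completion time is at least $t_{m-1}+yp/2$. In units of $Mp^2/\kappa$, the rule pays at least
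\[
\beta+\frac{\gamma y}{1+1/m}\Bigl(1-\frac1m+\frac y2\Bigr).
\]

\emph{A better schedule.} Run the copies of $B$ in layers from time $0$, then the copies of $A$, and then the remaining jobs one at a time. The remaining jobs have total weight $O(1)$ and end by time $O(p)$. In the same units,
\[
\OPT\le\gamma y\Bigl(\frac y2+\frac1m\Bigr)+\beta(1+y)+o(1).
\]

Let $\eta\to0$ and then $m\to\infty$, so that $y$ tends to $y_0=\sqrt{2\beta}$. The ratio of the rule is at least
\[
\frac{\beta+\gamma y_0+\gamma\beta}{\gamma\beta+\beta+\beta y_0}.
\]
Using $y_0^2=2\beta$, this is at least $1/y_0$ exactly when $\gamma(1+y_0)\ge1$. Finally, $\gamma\ge1-\beta$ and $y_0\ge2\beta$, and $(1-\beta)(1+2\beta)\ge1$ because $\beta\le\frac12$.
\end{proofof}

\section{Conclusions and Future Work}

Among priority rules that ignore the units of time and weight, volume over weight is an optimal score for every demand bound $\alpha<1$, and its ratio is exactly $\rho(\alpha)$. A rule that fixes a unit can reduce the growth of the ratio from $1/(1-\alpha)$ to $1/\sqrt{2(1-\alpha)}$ as $\alpha\to1$, and no priority rule can improve this leading term.

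We mention three open directions. First, we have not determined the best ratio among all priority rules for a fixed $\alpha$. In particular, we do not know whether any rule beats WSVF when $\alpha\le\frac12$. Second, our lower bounds concern deterministic rules, and shifting the class boundaries at random may help. Third, it would be interesting to find the best priority rule when jobs demand several resources.

\end{document}
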